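\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\bf A short proof that a band strategy is optimal for dividends\\ with reinsurance in dependent lines of business}\\[4pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An insurer with several dependent lines of business chooses its dividends and, line by line, its reinsurance. The main results of Masoumifard and Zokaei (2020) state that the value function is the smallest viscosity supersolution of the Hamilton--Jacobi--Bellman (HJB) equation, that it solves this equation, and that a reinsurance band strategy is optimal for proportional, excess of loss and limited excess of loss contracts. We prove these statements together by one short argument. The infimum of all supersolutions is a supersolution, an explicit local perturbation shows that it has a band structure, and the resulting band strategy attains it. The proof uses no dynamic programming principle, no prior regularity of the value function and no case analysis over contract types. The characterization as smallest supersolution is also proved for arbitrary families of contracts.
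\end{abstract}

\section{Introduction}
Consider an insurer that can pay its surplus to the shareholders at any time and can continually adjust the share of each claim that it cedes to reinsurers. Both decisions affect how long the company survives. The insurer seeks the pair of strategies with the largest expected discounted dividends before ruin. We write $V(x)$ for this optimal value when the initial surplus is $x$. Three strands of earlier work bear on the problem.

\smallskip\noindent\emph{Dividends alone.}
The criterion is due to \citet{dF}. In the Cram\'er--Lundberg model, \citet{Ge} proved that a band strategy is optimal. \citet[Section 2.4]{Sch} gives a proof without viscosity solutions, which starts from bounded dividend rates and also yields one-sided derivatives of $V$. \citet{APP} treat L\'evy risk processes with stochastic supersolutions and Gerber--Shiu functions.

\smallskip\noindent\emph{Dividends and reinsurance.}
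For one line of business, the problem was solved by \citet{AM05}; see also \citet{AM14}. They establish the regularity of $V$ and a dynamic programming principle, deduce that $V$ is a viscosity solution, and characterize it among the supersolutions. They then analyze the bands and identify the value of the band strategy by a contraction argument. \citet{AT} and \citet{Zhu} follow this route in dividend models with interest.

\smallskip\noindent\emph{Dependent lines.}
In the thinning model of \citet{YW} and \citet{WY}, one event may cause claims in several lines. \citet{MZ} extend the results of Azcue and Muler to this model, with a separate contract for each line. They refer to Azcue and Muler for most steps, and add computations for the individual contract types to obtain semicontinuity and a maximizing contract.

\smallskip
In this paper we reprove the theorems and propositions in Section 3 (``Main results'') of \citet{MZ}. Their numerical scheme is not considered. We reverse the usual order of the argument: we study the infimum $W$ of all supersolutions, and identify it with $V$ only at the end. The key step is Lemma~\ref{l:local}. It lowers $W$ on a short interval by an explicit function, which must vanish because $W$ is minimal. This single computation gives both the band structure and the subsolution property.

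Several ingredients are borrowed. Taking an extremal supersolution is Perron's method \citep{Is}. \citet{BS} use a stochastic version of it to avoid the dynamic programming principle, and \citet{LY} apply that version to reinsurance. The quotient $HV$ below is the function $\hat V$ of \citet{MZ}; such quotients also appear in \citet{HV} and \citet{AM14}. Smoothing a supersolution is a standard device, used by \citet{AM05} for verification and familiar for convex Hamiltonians \citep{BCD}. We have not found the perturbation of Lemma~\ref{l:local}, or the derivation of the bands from it, in earlier work.

\section{Model and problem formulation}
Events occur at the jump times $T_1<T_2<\cdots$ of a Poisson process of rate $\beta$. Event $i$ produces a vector $U_i\in\mathbb R_+^n$ of claims, one for each line. The $U_i$ are independent copies of a vector $U$ and are independent of the times. With $|y|=y_1+\dots+y_n$, we assume only that $0<E|U|<\infty$. The premium rate is $p=(1+\eta)\beta E|U|$, where $\eta>0$.

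The thinning model is a special case. There $\beta=\beta_1+\dots+\beta_m$, an event has class $k$ with probability $\beta_k/\beta$, and it then hits line $j$ with probability $p_{kj}$. A line that is not hit has claim $0$.

\subsection{Control strategy}
A \emph{contract} is a vector $R=(R_1,\dots,R_n)$ of Borel functions with $0\le R_j(\alpha)\le\alpha$. Out of a claim vector $y$ the insurer retains $R(y)=\sum_jR_j(y_j)$. If the reinsurer's loading is $\eta_1\ge\eta$, the net premium rate is
\[
p_R=p-(1+\eta_1)\beta E\big[|U|-R(U)\big]\le p .
\]
This rate may be zero or negative. Let $\cF$ be the set of available contracts. We assume throughout that some $R^\circ\in\cF$ has $p_{R^\circ}>0$, which holds whenever the insurer may decline reinsurance.

We call $\cF$ \emph{compact} if $\cF=\{R^\theta:\theta\in\Theta\}$, where $\Theta$ is a compact metric space and $\theta\mapsto R^\theta(y)$ is continuous for each $y$. Finite sets are compact. So is $\cF_1\times\dots\times\cF_n$ when each $\cF_j$ is one of the following families:
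\begin{itemize}
\item[(1)] proportional ($\cF_P$): $b\alpha$, with $b\in[0,1]$;
\item[(2)] excess of loss ($\cF_{XL}$): $\alpha\wedge M$, with $M\in[0,\infty]$;
\item[(3)] limited excess of loss ($\cF_{LXL}$): $\alpha\wedge M+(\alpha-M-\ell)^+$, with $(M,\ell)\in[0,\infty]^2$.
\end{itemize}
Each of these families contains the identity, so $R^\circ$ exists.

We use the augmented filtration generated by the claims. A strategy $\pi=(R_t,D_t)_{t\ge0}$ is \emph{admissible} if $R_t\in\cF$, the map $(\omega,t,y)\mapsto R_t(y)$ is predictable, and the cumulative dividend process $D$ is adapted, nondecreasing and left-continuous with $D_0=0$. The surplus and the ruin time are
\[
X_t=x+\int_0^tp_{R_s}\,ds-\sum_{T_i\le t}R_{T_i}(U_i)-D_t,\qquad \tau=\inf\{t\ge0:X_t<0\}.
\]

\subsection{Problem formulation}
For a discount rate $\delta>0$ and $x\ge0$, put
\[
V^\pi(x)=E_x\int_{[0,\tau)}e^{-\delta s}\,dD_s,\qquad V(x)=\sup_{\pi\text{ admissible}}V^\pi(x).
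\]
A payment that itself causes ruin is thus not counted. \emph{Every function on $[0,\infty)$ is extended by zero to the negative half-line.} Define
\begin{align*}
N_Ru(x)&=(\delta+\beta)u(x)-\beta E\,u(x-R(U)),\\
\Phi_u(x,q)&=\max\Big\{1-q,\ \sup_{R\in\cF}\big(p_Rq-N_Ru(x)\big)\Big\}.
\end{align*}
If $u$ is continuous on $[0,\infty)$, then $N_Ru$ is right-continuous by dominated convergence. The HJB equation is
\begin{equation}\label{hjb}
\Phi_u(x,u'(x))=0 .
\end{equation}

\subsection{Band strategies with reinsurance}
A partition $\cP=(\cA,\cB,\cC)$ of $[0,\infty)$ is a \emph{band partition} if $\cA$ is compact and nonempty, $\cC$ is open to the right, $\cB$ is open to the left and contains a half-line, and the lower endpoint of each component of $\cB$ lies in $\cA$. A continuous increasing path can then leave $\cC$ only at a point of $\cA$.

\begin{defn}
Let $\cP$ be a band partition and let $r:[0,\infty)\to\cF$ be such that $r(z)(y)$ is Borel in $(z,y)$. The \emph{reinsurance band strategy} $\pi(\cP,r)$ uses $R_t=r(X_{t-})$ until ruin, where $X_{0-}=x$. At surplus $z$ it acts as follows.
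\begin{itemize}
\item If $z\in\cA$, it pays dividends at rate $p_{r(z)}$, so the surplus stays at $z$ until the next event.
\item If $z\in\cB$, it pays the lump sum that brings the surplus to the lower endpoint of the component of $z$.
\item If $z\in\cC$, it pays nothing.
\end{itemize}
\end{defn}

\subsection{Viscosity solutions}
\begin{defn}
Let $u$ be locally Lipschitz on $[0,\infty)$. A number $q$ is a \emph{superdifferential} of $u$ at $x$ if $u(y)\le u(x)+q(y-x)+o(|y-x|)$ as $y\to x$, and a \emph{subdifferential} if the reverse inequality holds. The function $u$ is a \emph{viscosity subsolution} of \eqref{hjb} at $x$ if $\Phi_u(x,q)\ge0$ for all superdifferentials $q$. It is a \emph{viscosity supersolution} at $x$ if $\Phi_u(x,q)\le0$ for all subdifferentials $q$. A \emph{viscosity solution} is both. When no point is named, the property is required at every $x>0$.
\end{defn}

The class $L$ consists of the locally Lipschitz functions $u$ on $[0,\infty)$ for which $u(x)-x$ is nondecreasing and bounded above.

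\section{Main results}
Five lemmas lead to the main theorem. All proofs are in Appendix A. We first solve the second part of \eqref{hjb} for $u'$. Put
\[
\rho=\frac{\delta\,p_{R^\circ}}{\delta+\beta},\qquad \kappa=\frac{\delta+\beta}{\rho},\qquad
\cK=\{R\in\cF:p_R\ge\rho\},\qquad Hu(x)=\inf_{R\in\cK}\frac{N_Ru(x)}{p_R}.
\]
Note that $R^\circ\in\cK$. Part (c) below shows that the contracts outside $\cK$ play no role.

\begin{lemma}\label{l:H}
Let $u$ and $v$ be locally bounded Borel functions on $[0,\infty)$. In (b)--(d), let $u$ also be nonnegative and nondecreasing.
\begin{itemize}
\item[(a)] If $v\le u$, then $\kappa v-Hv\le\kappa u-Hu$.
\item[(b)] The function $\kappa u-Hu$ is nonnegative and nondecreasing, and $\delta u/p\le Hu\le\delta u/\rho$.
\item[(c)] For $q\ge0$, the numbers $\sup_{R\in\cF}(p_Rq-N_Ru(x))$ and $q-Hu(x)$ are both negative, both zero or both positive.
\item[(d)] If $\cF$ is compact and $u$ is continuous on $[0,\infty)$, then $Hu$ is right-continuous, and the infimum $Hu(x)$ is attained at $R^{\theta(x)}\in\cK$ for some Borel map $\theta(\cdot)$.
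\end{itemize}
\end{lemma}

Let $\cS$ be the set of locally Lipschitz functions $u$ on $[0,\infty)$ such that
\begin{equation}\label{S}
1\le u'\le Hu\quad\text{almost everywhere.}
\end{equation}

\begin{lemma}\label{l:ver}
The set $\cS$ is the set of viscosity supersolutions of \eqref{hjb}. Every $u\in\cS$ satisfies $u(0)>0$ and $V\le u$.
\end{lemma}

\begin{lemma}\label{l:inf}
The function $W=\inf_{u\in\cS}u$ belongs to $\cS$, and $x\le W(x)\le x+p/\delta$.
\end{lemma}

Write $h(x)=HW(x+)$. By Lemma~\ref{l:H}(b), $\kappa W-h$ is the right-continuous version of a nondecreasing function. Hence $h$ is right-continuous and lower semicontinuous, and $h=HW$ outside a countable set. By \eqref{S}, $h\ge1$ everywhere. If $\cF$ is compact, then $h=HW$ everywhere by Lemma~\ref{l:H}(d).

\begin{lemma}\label{l:local}
If $h(x_0)>1$, then one of the following holds:
\begin{itemize}
\item[(B)] $x_0>0$ and $W'=1$ on a neighbourhood of $x_0$;
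\item[(C)] the right derivative $W'_+$ equals $h$ on some interval $[x_0,x_0+\eps)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:band}
The sets
\[
\cA=\{h=1\},\qquad \cB=\{x>0:h(x)>1,\ W'(x)=1\},\qquad \cC=[0,\infty)\setminus(\cA\cup\cB)
\]
form a band partition, and $W'_+=h$ on $\cA\cup\cC$. Moreover, $W$ is a viscosity solution at each $x\ge0$ with $h(x)=HW(x)$.
\end{lemma}

The next theorem contains Theorem 3.2 and Proposition 3.3 of \citet{MZ}, together with their Theorem 3.1 and Proposition 3.2 for the same families. Put $\Lambda(x)=\sup_{R\in\cF}(p_R-N_RV(x))$.

\begin{theorem}\label{main}
Let $\cF$ be compact; for instance, let each line use one of $\cF_P$, $\cF_{XL}$ and $\cF_{LXL}$.
\begin{itemize}
\item[(i)] $V$ belongs to $L$, is the smallest viscosity supersolution of \eqref{hjb}, and is a viscosity solution at every $x\ge0$.
\item[(ii)] The sets $\cA^*=\{\Lambda=0\}$, $\cB^*=\{x>0:V'(x)=1,\ \Lambda(x)<0\}$ and $\cC^*=[0,\infty)\setminus(\cA^*\cup\cB^*)$ form a band partition $\cP^*$.
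\item[(iii)] There is a stationary control $r^*$ such that $\pi(\cP^*,r^*)$ is admissible and optimal for every initial surplus.
\end{itemize}
\end{theorem}

The two remaining statements are not needed for Theorem~\ref{main}, and neither requires compactness. The first is Proposition 3.1 of \citet{MZ}.

\begin{prop}[Comparison]\label{p:comp}
If $v\in L$ is a viscosity subsolution, $u$ is a viscosity supersolution and $v(0)\le u(0)$, then $v\le u$.
\end{prop}

For compact $\cF$ it follows that $V$ is the only viscosity solution in $L$ whose value at $0$ is the least possible.

\begin{prop}\label{p:gen}
For arbitrary $\cF$ we have $V=W$. Thus $V$ belongs to $L$, is the smallest viscosity supersolution, and is a viscosity solution wherever $HV$ is right-continuous, hence outside a countable set.
\end{prop}

\section{An example}
Theorem 3.1 of \citet{MZ} asserts the solution property at every point and places no explicit condition on $\cF$. Some condition is needed, because the exceptional set in Proposition~\ref{p:gen} can be nonempty.

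\begin{example}
Let $\beta=\eta=\eta_1=1$ and $\delta=0.05$. Let every event produce a single claim of size $2$ in line $1$, and allow only excess of loss contracts with $1<M\le2$. Then $p=4$, $p_R=2M$ and $\cK=\cF$. On $[0,1]$ every claim causes ruin, so $HV=\gamma V$ there, with $\gamma=1.05/4$.

Suppose the insurer takes $M=2$ and pays dividends at rate $1$. By the classical formula for zero initial capital \citep[Chapter IV]{AA}, it survives forever with probability $1-2/3$. Hence $V(0)\ge20/3$ and $HV>1$ on $[0,1]$. So $[0,1)$ misses $\cA$, and therefore misses $\cB$. Lemma~\ref{l:band} gives $V(x)=V(0)e^{\gamma x}$ on $[0,1]$. Choosing $M=x$ and letting $x\downarrow1$, we get
\[
V'_+(1)\le h(1)\le\tfrac12(1.05-e^{-\gamma})V(1)\le\tfrac12(0.05+\gamma)V(1)<\gamma V(1)=HV(1)=V'_-(1).
\]
Any $q$ with $h(1)<q<HV(1)$ is therefore a superdifferential at $1$, and $q>1$. By Lemma~\ref{l:H}(c), $\Phi_V(1,q)<0$. Thus $V$ is not a subsolution at $1$.
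\end{example}

\section{Conclusion}
The band structure follows from minimality in the two-sided inequality $1\le u'\le Hu$. Probability enters only through one identity, which shows both that supersolutions dominate $V$ and that the band strategy attains the smallest of them. The dependence between the lines is irrelevant to the argument, and the contract types matter only through compactness.

\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
Apart from standard real analysis, we use two general facts.
\begin{itemize}
\item \emph{Selection} \citep[Proposition 7.33]{BeS}. Let $\Theta_0$ be a nonempty compact metric space and let $f:[0,\infty)\times\Theta_0\to\mathbb R$ be lower semicontinuous. Then $\min_\theta f(x,\theta)$ is lower semicontinuous in $x$ and is attained at a Borel function $\theta(x)$.
\item \emph{Compensation} \citep[Chapter VIII]{Br}. For bounded predictable $f$,
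\[
E\sum_{T_i\le t}f(T_i,U_i)=\beta E\int_0^t\!\int f(s,y)\,P(U\in dy)\,ds .
\]
\end{itemize}

\begin{proof}[\bf Proof of Lemma~\ref{l:H}]
We have
\[
\kappa u(x)-Hu(x)=\sup_{R\in\cK}\Big\{\Big(\kappa-\frac{\delta+\beta}{p_R}\Big)u(x)+\frac{\beta}{p_R}\,E\,u(x-R(U))\Big\},
\]
and both coefficients are nonnegative. This proves (a) and the first claim of (b). For $u$ nonnegative and nondecreasing, $\delta u\le N_Ru\le(\delta+\beta)u$. The bounds in (b) follow from $p_R\le p$ and from the choice $R=R^\circ$.

(c) For $R\in\cK$ we have $p_Rq-N_Ru=p_R(q-N_Ru/p_R)$ with $\rho\le p_R\le p$. So the supremum over $\cK$ has the sign of $q-Hu$. For $R\notin\cK$,
\[
p_Rq-N_Ru\le\rho q-\delta u\le\rho(q-Hu),
\]
so these contracts do not change the sign.

(d) By dominated convergence $p_{R^\theta}$ is continuous in $\theta$, so $\Theta_0=\{\theta:p_{R^\theta}\ge\rho\}$ is compact. Since $u(0)\ge0$, the extension of $u$ is upper semicontinuous on $\mathbb R$. By Fatou's lemma, so is $(x,\theta)\mapsto E\,u(x-R^\theta(U))$. Hence $N_{R^\theta}u(x)/p_{R^\theta}$ is lower semicontinuous on $[0,\infty)\times\Theta_0$. Selection gives the map $\theta(\cdot)$ and the inequality $Hu(x)\le Hu(x+)$. The reverse inequality holds by (b).
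\end{proof}

\noindent{\bf An identity.}
Let $u\ge0$ be locally Lipschitz on $[0,\infty)$, let $\pi$ be admissible, and put $\sigma=t\wedge\tau$ and $J_i=u(X_{T_i})-u(X_{T_i-})$. The process
\[
Q_s=u(X_s)+D_s-\int_0^sN_{R_z}u(X_z)\,dz-\sum_{T_i\le s}J_i,\qquad 0\le s\le\sigma,
\]
is left-continuous and of finite variation. We claim that
\begin{equation}\label{id}
E_x\Big[e^{-\delta\sigma}u(X_\sigma)+\int_{[0,\sigma)}e^{-\delta s}dD_s\Big]=u(x)+E_x\int_{[0,\sigma)}e^{-\delta s}dQ_s .
\end{equation}
Indeed, integrate $e^{-\delta s}u(X_s)$ by parts. Before expectations are taken, the two sides differ by
\[
\sum_{T_i\le\sigma}e^{-\delta T_i}J_i+\int_0^\sigma e^{-\delta s}(N_{R_s}u-\delta u)(X_s)\,ds .
\]
Since $(N_Ru-\delta u)(z)=-\beta E[u(z-R(U))-u(z)]$, this has mean zero by compensation. All terms are integrable, because $D_\sigma$ and the values $X_{s-}$ for $s\le\sigma$ lie in $[0,x+pt]$.

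\begin{proof}[\bf Proof of Lemma~\ref{l:ver}]
Let $u$ be a supersolution or a member of $\cS$. In either case $u'\ge1$ and $p_{R^\circ}u'\le N_{R^\circ}u$ almost everywhere. By right-continuity,
\[
0<p_{R^\circ}\le N_{R^\circ}u(0)=\big(\delta+\beta P(R^\circ(U)>0)\big)u(0).
\]
So $u$ is positive and increasing, and Lemma~\ref{l:H}(c) shows that $\Phi_u(x,q)\le0$ exactly when $1\le q\le Hu(x)$. A supersolution therefore satisfies \eqref{S}. Conversely, under \eqref{S}, left and right difference quotients show that a subdifferential $q$ at $x>0$ satisfies $1\le q\le Hu(x+)\le Hu(x)$.

Now let $u\in\cS$. By Lemma~\ref{l:H}(c), $p_Ru'\le N_Ru$ almost everywhere, so
\begin{equation}\label{int}
p_R\,\frac{u(x+\eps)-u(x)}{\eps}\le\frac1\eps\int_x^{x+\eps}N_Ru(y)\,dy\qquad(R\in\cF,\ x\ge0,\ \eps>0).
\end{equation}
For $x\ge0$ put $u_\eps(x)=\eps^{-1}\int_x^{x+\eps}u(y)\,dy$. Then $u_\eps\in C^1[0,\infty)$, and $u_\eps\downarrow u$ as $\eps\downarrow0$. For $z\ge0$ we have $\eps^{-1}\int_x^{x+\eps}u(y-z)\,dy\ge u_\eps(x-z)$: there is equality if $z\le x$, and the right side is zero otherwise. Hence \eqref{int} gives
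\begin{equation}\label{smooth}
u_\eps'\ge1,\qquad p_Ru_\eps'\le N_Ru_\eps\qquad\text{on $[0,\infty)$, for all }R\in\cF .
\end{equation}

Apply \eqref{id} to $u_\eps$ and any admissible $\pi$. Let $D^c$ be the continuous part of $D$. By the chain rule, the continuous part of $dQ_s$ is
\[
(p_{R_s}u_\eps'-N_{R_s}u_\eps)(X_s)\,ds+(1-u_\eps'(X_s))\,dD^c_s\le0 .
\]
A lump sum $\Delta$ paid at $s<\sigma$ satisfies $\Delta\le X_s$ and contributes $u_\eps(X_s-\Delta)-u_\eps(X_s)+\Delta\le0$. Thus $E_x\int_{[0,\sigma)}e^{-\delta s}dD_s\le u_\eps(x)$. Letting $t\to\infty$ and $\eps\downarrow0$ gives $V^\pi(x)\le u(x)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:inf}]
By Lemma~\ref{l:H}(b), the function $x+p/\delta$ belongs to $\cS$. For each $u\in\cS$, the function $u(x)-x$ is nonnegative and nondecreasing, so the same is true of $W(x)-x$. This gives the bounds.

Put $g=\kappa W-HW\ge0$. For $u\in\cS$, Lemma~\ref{l:H}(a) gives $u'-\kappa u\le Hu-\kappa u\le-g$ almost everywhere. Therefore
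\[
x\longmapsto e^{-\kappa x}u(x)+\int_0^xe^{-\kappa y}g(y)\,dy
\]
is nonincreasing. Taking the infimum over $u$, the same holds with $W$ in place of $u$. In particular $e^{-\kappa x}W(x)$ is nonincreasing while $W$ is increasing, so $W$ is locally Lipschitz. Differentiation now gives $1\le W'\le\kappa W-g=HW$ almost everywhere.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:local}]
Take $0<a<x_0<b$, or $a=0<b$ if $x_0=0$. On $[a,b]$ define
\[
\phi_1(x)=\int_a^x\big(W'(y)-1\big)\,dy,\qquad
\phi_2(x)=\int_x^be^{\kappa(x-y)}\big(h(y)-W'(y)\big)\,dy .
\]
Both integrands are nonnegative almost everywhere, and
\begin{equation}\label{slopes}
(W-\phi_1)'=1,\qquad (W-\phi_2)'=h-\kappa\phi_2\qquad\text{almost everywhere.}
\end{equation}
Since $h$ is lower semicontinuous, $h(x_0)>1$ and $\phi_2=O(b-a)$, we can take $[a,b]$ so short that $h-\kappa\phi_2\ge1$ on it. If $x_0=0$, replace $\phi_1$ by $+\infty$.

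Let $\phi=\min(\phi_1,\phi_2)$ on $[a,b]$ and $\phi=0$ elsewhere. This function is nonnegative and Lipschitz on $[0,\infty)$, since it vanishes at $b$, and also at $a$ when $a>0$. Put $u=W-\phi$. Almost everywhere on $[a,b]$, \eqref{slopes} shows that $u'$ equals either $1$ or $h-\kappa\phi$, and there $h-\kappa\phi\ge1$. Outside $[a,b]$ we have $u'=W'$. Hence
\[
1\le u'\le h-\kappa\phi\le Hu\qquad\text{almost everywhere on }[0,\infty),
\]
where the last inequality is Lemma~\ref{l:H}(a) applied to $u\le W$. So $u\in\cS$, and the minimality of $W$ forces $\phi=0$.

If $\phi_2(x_0)=0$, then $W'=h$ almost everywhere on $[x_0,b]$. As $h$ is right-continuous, (C) holds. Otherwise $\phi_2(x)>0$ for some $x>x_0$, and so $\phi_1(x)=0$. Then $x_0>0$ and $W'=1$ on $(a,x)$, which is (B).
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:band}]
The set $\cA=\{h\le1\}$ is closed by lower semicontinuity. On it $W'_+=1=h$, because $1\le W'\le h$ almost everywhere and $h$ is right-continuous. Let $x_0\notin\cA$. In case (B), a neighbourhood of $x_0$ lies in $\cB$. In case (C), an interval $[x_0,x_0+\eps)$ lies in $\cC$. So $\cB$ is open, $\cC$ is open to the right, and $W'_+=h$ on $\cC$. The lower endpoint of a component of $\cB$ can then lie in neither $\cB$ nor $\cC$, so it lies in $\cA$.

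By Lemma~\ref{l:H}(b), $h(y)\ge\delta y/p$, so $\cA\subset[0,p/\delta]$. Suppose that $x\in\cC$ and $x>p/\delta$. If the infimum of $(x,\infty)\setminus\cC$ were finite, it could lie in none of the three sets. Hence $W'_+(y)=h(y)\ge\delta y/p$ for all $y\ge x$, which contradicts $W(y)\le y+p/\delta$. Thus $(p/\delta,\infty)\subset\cB$. In particular $\cB$ has a component, so $\cA$ is nonempty.

Finally, let $h(x)=HW(x)$ and let $q$ be a superdifferential at $x$. If $x\in\cB$, then $q=1$. Otherwise $q\ge W'_+(x)=HW(x)$, and Lemma~\ref{l:H}(c) applies. In both cases $\Phi_W(x,q)\ge0$. The supersolution property at $x>0$ holds by Lemma~\ref{l:ver}. At $0$ there is no subdifferential, because $W(0)>0=W(0-)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
By Lemma~\ref{l:H}(d), $h=HW$ and there is a Borel control $r^*(z)=R^{\theta(z)}\in\cK$ with
\begin{equation}\label{sel}
p_{r^*(z)}\,h(z)=N_{r^*(z)}W(z)\qquad(z\ge0).
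\end{equation}
Let $\pi^*$ be the band strategy given by $r^*$ and the partition of Lemma~\ref{l:band}. To see that it is well defined, put $\Gamma(z)=\int_0^zdy/p_{r^*(y)}$. This map is bi-Lipschitz, since $\rho\le p_{r^*}\le p$. So $\xi(s)=\Gamma^{-1}(\Gamma(z)+s)$ is the unique Lipschitz path with $\xi(0)=z$ and $\xi'=p_{r^*(\xi)}$ almost everywhere. From $z\in\cC$ the surplus follows $\xi$ until it reaches $\cA$ or the next event occurs. After ruin we use $R^\circ$ and pay nothing. This constructs $X$ and $D$ measurably from one event to the next. Both $D_t$ and $X_{t-}$ are adapted and left-continuous, so $\pi^*$ is admissible.

Consider $W(X_s)+D_s$ on an interval between events, before ruin. A lump sum leaves it unchanged, because $W'=1$ on $\cB$. It is therefore Lipschitz in $s$. Its derivative is $p_{r^*(X_s)}h(X_s)$ for almost every $s$: in $\cC$ because $W'_+=h$ and $D$ is constant, and in $\cA$ because $X$ is constant and $h=1$. By \eqref{sel}, the process $Q$ belonging to $W$ and $\pi^*$ is constant. So \eqref{id} gives
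\[
W(x)=E_x\Big[e^{-\delta\sigma}W(X_\sigma)+\int_{[0,\sigma)}e^{-\delta s}dD_s\Big].
\]
Under $\pi^*$ ruin occurs only when a claim takes the surplus below zero, and then $W(X_\tau)=0$. The first term is thus at most $e^{-\delta t}(x+pt+p/\delta)$. Letting $t\to\infty$ and using Lemma~\ref{l:ver}, we obtain
\[
W=V^{\pi^*}\le V\le W .
\]
So $V=W$, and (i) follows from Lemmas~\ref{l:ver}, \ref{l:inf} and~\ref{l:band}. By Lemma~\ref{l:H}(c) with $q=1$, $\Lambda$ has the sign of $1-h$. Hence $\cP^*=(\cA,\cB,\cC)$, which gives (ii) and (iii).
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:comp}]
Let $w=\lambda u_\eps$ with $\lambda>1$. Then $v(0)\le w(0)$ and $v(x)-w(x)\to-\infty$ as $x\to\infty$. If $v-w$ is positive somewhere, it has a maximum $\mu>0$ at some $x>0$. There $q=w'(x)>1$ is a superdifferential of $v$. For every $R$,
\[
N_Rv(x)-N_Rw(x)\ge(\delta+\beta)\mu-\beta\mu=\delta\mu .
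\]
With \eqref{smooth} this gives $p_Rq-N_Rv(x)\le-\delta\mu$. Hence $\Phi_v(x,q)<0$, a contradiction. So $v\le\lambda u_\eps$, and we let $\lambda\downarrow1$ and $\eps\downarrow0$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:gen}]
For a finite set $\cG$ with $R^\circ\in\cG\subset\cF$, let $V_\cG\le V$ be the value function when only the contracts in $\cG$ are available. Theorem~\ref{main} and the lemmas apply to $\cG$. So $V_\cG$ satisfies \eqref{int} for $R\in\cG$, and $1\le V_\cG'(x)\le(\delta x+p)/\rho$ almost everywhere. The functions $V_\cG$ increase with $\cG$ and have common local Lipschitz constants. This net therefore converges locally uniformly to a locally Lipschitz function $v\le V$ with $v'\ge1$ almost everywhere.

Each $R\in\cF$ eventually belongs to $\cG$, so $v$ satisfies \eqref{int} for every $R\in\cF$. Let $\eps\downarrow0$ at a point where $v$ is differentiable. Since $N_Rv$ is right-continuous, we get $p_Rv'\le N_Rv$ there for all $R$. Thus $v\in\cS$, and $W\le v\le V\le W$. The remaining claims follow from Lemmas~\ref{l:ver}, \ref{l:inf} and~\ref{l:band}.
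\end{proof}

\end{document}
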